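# GLOBAL ERROR BOUNDS FOR VARIATIONAL-HEMIVARIATIONAL INEQUALITIES UNDER A GÅRDING CONDITION AND FOR NONCONVEX p-LAPLACIAN PROBLEMS ON A DENSE SET OF LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tam, Cuong, Hien and Hieu obtained global error bounds with exponent $1/p$ for $p$-strongly monotone variational–hemivariational inequalities under a smallness condition. For $p>2$, their assumptions force the superpotentials to be convex. For coercive problems with $p\ge2$, we replace smallness and relaxed monotonicity by a Gårding inequality at the solutions. For loads outside a Haar null set, this gives finitely many solutions and the same exponent for every regularization parameter. We verify the Gårding inequality for Dirichlet problems of $p$-Laplacian type in every dimension, with any autonomous, Lipschitz, weakly convex superpotential and any load in an explicit open subset of $C^1$. That subset is dense in $L^q$ for all $q<\infty$. A counterexample shows that compactness alone does not suffice when $p>2$.

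**Keywords:** variational–hemivariational inequality, regularized gap function, global error bound, $p$-Laplacian, Gårding inequality.

**AMS Subject Classification:** 47J20; 49J40; 35J92

## 1. Introduction

A gap function turns a variational inequality into a minimization problem, and an error bound converts its value into an estimate of the distance to the solution set. Fukushima [9] introduced the regularized gap function, and Yamashita and Fukushima [22] derived error bounds for it and for its Moreau–Yosida regularization. In finite dimensions, further bounds are available for nonsmooth strongly monotone maps [16], for polynomial data [6], and for nonmonotone maps under regularity conditions [13].

For variational–hemivariational inequalities, such bounds were developed by Hung et al. [11] and by Tam and Chen [20]. Using the framework of Han and Nashed [10], Tam, Cuong, Hien and Hieu [21] extended them to strong monotonicity of order $p$. These results use a smallness condition which makes the whole problem uniformly monotone. Moreover, the assumptions of [21] are void for $p<2$ and allow only convex superpotentials for $p>2$ (Remark 2.1). The obstacle is that a term of order $p>2$ cannot absorb a negative quadratic term near zero.

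For smooth Fredholm equations, the Sard–Smale theorem [18, 12] gives nondegenerate solutions for generic data without any smallness. It does not apply here, since the superpotential is nonsmooth and the linearized $p$-Laplacian degenerates where the gradient of the solution vanishes.

We proceed in two stages. First, for coercive problems and almost every load, we show that the error bounds of [21] follow from a Gårding inequality at the solutions alone (Theorem 4.1). Second, we prove this inequality for Dirichlet problems of $p$-Laplacian type by sliding the solution in a direction in which the load increases. This yields the main result, Theorem 4.2. For all $p\ge2$, all dimensions and every autonomous, Lipschitz, weakly convex superpotential, the bounds hold for almost every $C^1$ load whose critical values and boundary values avoid two explicit intervals. Such loads are dense in the dual space. Laws with downward jumps are covered under an additional transversality condition on the solutions. To our knowledge, error bounds of this kind were not available for nonconvex $p$-Laplacian problems.

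Section 2 states the problem and the assumptions. Section 3 treats the local behaviour of the regularized gap function. Section 4 contains the global bounds and the counterexample, and Section 5 concludes.

## 2. Preliminaries

Let $V$ be a separable reflexive Banach space with norm $\|\cdot\|$. Let $V_G,V_{H_1},\dots,V_{H_k}$ be Banach spaces, $a_i>0$ and $p\ge2$. For a locally Lipschitz function $H$, we write $H^0$ and $\partial H$ for Clarke's directional derivative and generalized gradient. The function $H^0$ is upper semicontinuous, and $H^0(x;v)=\max_{\zeta\in\partial H(x)}\langle\zeta,v\rangle$; see [4].

For a load $\varphi\in V^*$, put
$$R_\varphi(u,v)=\langle\varphi-F(u),v-u\rangle-G(\Phi u,\Phi v)+G(\Phi u,\Phi u)-\sum_{i=1}^k a_iH_i^0(\Psi_iu;\Psi_iv-\Psi_iu).$$

**Problem 2.1.** *Find $u\in C$ such that $R_\varphi(u,v)\le0$ for all $v\in C$.*

Its solution set is denoted by $S(\varphi)$. The following assumptions hold throughout.

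**A(C):** $C\subset V$ and $C_G\subset V_G$ are nonempty, closed and convex, and $\Phi(C)\subset C_G$.

**A(F):** $F:V\to V^*$ is continuous, and $\langle F(u)-F(v),u-v\rangle\ge m_F\|u-v\|^p$ for all $u,v\in V$, where $m_F>0$.

**A(G):** $(y,z)\mapsto G(y,z)-G(y,y)$ is continuous on $C_G\times C_G$ and convex in $z$.

**A(H):** Each $H_i:V_{H_i}\to\mathbb R$ is locally Lipschitz.

**A(Φ,Ψ):** $\Phi:V\to V_G$ and $\Psi_i:V\to V_{H_i}$ are linear and compact.

**A(coer.):** There are $u_0\in C$ and $\alpha,\beta>0$ such that $R_0(u,u_0)\ge\alpha\|u-u_0\|^p-\beta$ for all $u\in C$.

Thus $R_\varphi(u,u)=0$, the function $R_\varphi(u,\cdot)$ is concave and continuous, and $R_\varphi(\cdot,v)$ is lower semicontinuous.

In [21], $V$ is a Hilbert space and the data also satisfy
$$G(y_1,z_2)-G(y_1,z_1)+G(y_2,z_1)-G(y_2,z_2)\le m_G\|y_1-y_2\|^{p-1}\|z_1-z_2\|,\tag{1}$$
$$H_i^0(x_1;x_2-x_1)+H_i^0(x_2;x_1-x_2)\le m_{H_i}\|x_1-x_2\|^p,\tag{2}$$
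$$m:=m_F-m_G\|\Phi\|^p-\sum_i a_im_{H_i}\|\Psi_i\|^p>0.\tag{3}$$
We do not assume (1)–(3).

**Remark 2.1.** Divide a segment into $n$ equal parts and add the inequalities for consecutive points. This replaces $m_F$ by $n^{2-p}m_F$, so A(F) is impossible for $p<2$ unless $V=\{0\}$. In the same way, (2) gives
$$\langle\zeta_1-\zeta_2,x_1-x_2\rangle\ge-n^{2-p}m_{H_i}\|x_1-x_2\|^p,\qquad \zeta_l\in\partial H_i(x_l).$$
For $p>2$, it follows that $\partial H_i$ is monotone, and hence that $H_i$ is convex. This subdivision argument is familiar from Rolewicz's work on paraconvexity.

Fix a sequence $(\psi_l)\subset V^*$ and put $L_nv=(\langle\psi_l,v\rangle)_{l\le n}\in\mathbb R^n$.

**Definition 2.1.** A point $u^*\in S(\varphi)$ is a *Gårding solution* if, for some $n\ge1$,
$$R_\varphi(u,u^*)\ge\frac1n\|u-u^*\|^p-n|L_n(u-u^*)|^2\quad\text{for all }u\in C\text{ with }\|u-u^*\|<\frac1n.\tag{4}$$

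A subset of a separable Banach space $Y$ is *Haar null* [3] if it lies in a universally measurable set all of whose translates are null for one Borel probability measure. Such a set has empty interior. "Almost every" element of $Y$ means every element outside a Haar null set.

We also use the following consequence of Rademacher's theorem and the area formula [8]. A Lipschitz map $\Theta:\mathbb R^n\to\mathbb R^n$ sends null sets to null sets, and it sends the set of points where it has no invertible derivative to a null set.

## 3. Regularized gap functions

For $\kappa,\rho>0$, the gap functions of [21] are
$$\mathcal D^\varphi_\kappa(u)=\sup_{v\in C}\Big(R_\varphi(u,v)-\frac\kappa p\|u-v\|^p\Big),\qquad \mathcal M^\varphi_{\kappa,\rho}(u)=\inf_{z\in C}\big(\mathcal D_\kappa^\varphi(z)+\rho\|u-z\|^p\big).$$
The first is defined on $C$, where it is nonnegative and lower semicontinuous. It is finite because $R_\varphi(u,\cdot)$ has a continuous affine majorant. As a function of $\varphi$, it is finite, convex and lower semicontinuous, hence continuous.

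**Lemma 3.1.** *Let $u,v\in C$.*

(i) *$\mathcal D^\varphi_\kappa(u)=0$ if and only if $u\in S(\varphi)$.*

(ii) *If $\kappa'\ge\kappa$, then $\mathcal D^\varphi_\kappa\ge\mathcal D^\varphi_{\kappa'}\ge(\kappa/\kappa')^{1/(p-1)}\mathcal D^\varphi_\kappa$.*

(iii) *If $R_\varphi(u,v)\ge c\|u-v\|^p$ with $c>0$, then*
$$\mathcal D^\varphi_\kappa(u)\ge\theta(c,\kappa)R_\varphi(u,v),\qquad\theta(c,\kappa):=\max_{0\le t\le1}\Big(t-\frac{\kappa t^p}{pc}\Big)>0.$$

*Proof.* Testing with $u+t(v-u)$ and using concavity, we get
$$\mathcal D^\varphi_\kappa(u)\ge tR_\varphi(u,v)-\frac{\kappa t^p}p\|u-v\|^p,\qquad0\le t\le1.\tag{5}$$
Dividing by $t$ and letting $t\to0$ gives the nontrivial implication in (i). For (ii), apply (5) to $\kappa'$ with $t^{p-1}=\kappa/\kappa'$. Assertion (iii) is immediate from (5). □

**Lemma 3.2.** *Every bounded sequence $(u_n)\subset C$ with $\mathcal D^\varphi_\kappa(u_n)\to0$ has a subsequence converging in norm to a point of $S(\varphi)$.*

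*Proof.* We may assume that $u_n\rightharpoonup u\in C$. Then $\Phi u_n\to\Phi u$ and $\Psi_iu_n\to\Psi_iu$, so the terms of $R_\varphi(u_n,u)$ containing $G$ and $H_i^0$ tend to zero. Hence
$$R_\varphi(u_n,u)\ge m_F\|u_n-u\|^p-o(1).$$
Inequality (5), with a small fixed $t$, shows that $u_n\to u$. Lower semicontinuity gives $\mathcal D^\varphi_\kappa(u)=0$. □

The next proof uses Minty's parametrization [15] together with the Lipschitz form of Sard's theorem, a combination known from the finite-dimensional theory of generic regularity (see [7]). The gap function is tested with a solution for a nearby load. For this reason (4) is needed only at solutions.

**Theorem 3.1.** *There is a set $\mathcal N\subset V^*$ with the following properties.*

(a) *The set $\mathcal N\cap Y$ is Haar null in every separable Banach space $Y$ which is continuously embedded in $V^*$ and contains all $\psi_l$. If all $\psi_l$ vanish, then $\mathcal N=\emptyset$.*

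(b) *If $\varphi\notin\mathcal N$, $\kappa>0$ and $u^*\in S(\varphi)$ is a Gårding solution, then there is $K>0$ such that*
$$\|u-u^*\|^p\le K\mathcal D_\kappa^\varphi(u)\quad\text{for all }u\in C\text{ with }\|u-u^*\|<1/K.\tag{6}$$

*Proof.* By Lemma 3.1(ii), we may take $\kappa=1$. Let $\mathcal N_n$ be the set of loads having a solution which satisfies (4) with index $n$ but satisfies (6) for no integer $K$. Put $\mathcal N=\bigcup_n\mathcal N_n$. Then (b) holds.

For fixed $n$ and $K$, each of the conditions $u^*\in S(\varphi)$, (4) and (6) defines a closed set of pairs $(\varphi,u^*)\in V^*\times C$. Thus $\mathcal N_n$ is the projection of a Borel set, and so it is universally measurable. We claim that, for each $\varphi_0\in V^*$,
$$\{y\in\mathbb R^n:\varphi_0+L_n^*y\in\mathcal N_n\}\text{ is Lebesgue null}.\tag{7}$$
This implies (a). Indeed, take the law of $\sum_l2^{-l}(1+\|\psi_l\|_Y)^{-1}t_l\psi_l$, with independent $t_l$ uniform on $[0,1]$, and apply Fubini's theorem.

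To prove (7), write $L=L_n$ and $\varphi_y=\varphi_0+L^*y$. Since $V$ is separable, it suffices to consider solutions in one ball $U$ of diameter less than $1/n$. Let $\Gamma$ consist of the pairs $(y,u)$ such that $u\in U\cap S(\varphi_y)$ satisfies (4) with index $n$.

Take two pairs in $\Gamma$ and denote their differences by $\Delta$. Since $R_{\varphi_{y_1}}(u_1,u_2)\le0$, we have
$$\Delta y\cdot L\Delta u\ge R_{\varphi_{y_2}}(u_1,u_2)\ge\frac1n\|\Delta u\|^p-n|L\Delta u|^2.$$
For $w=y+2nLu$, this yields
$$|\Delta w|^2\ge|\Delta y|^2+4\|\Delta u\|^p.\tag{8}$$
Hence $\Gamma$ is parametrized by $w$ in some set $E\subset\mathbb R^n$, and $w\mapsto y$ extends to a Lipschitz map $\Theta$ on $\mathbb R^n$. For almost every $y$, each $w\in E$ with $\Theta(w)=y$ is a density point of $\overline E$ at which $\Theta$ has an invertible derivative. Let $(y,u^*)\in\Gamma$ correspond to such a point $w$. We verify (6).

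Let $u\in C$ tend to $u^*$, and put $z=L(u-u^*)$. By the density property, there is $w'\in E$ with
$$w'=w+2nz+o(|z|),$$
where $w'=w$ if $z=0$. Let $(y',u')$ be the corresponding pair, and put $e=L(u-u')$. Then
$$y'-y=2ne+o(|z|).$$
As $\Theta'(w)$ is invertible, there is $c>0$ such that $|e|\ge c|z|$ for $u$ near $u^*$. By (8), we obtain $\|u'-u^*\|^p\le c'|z|^2\le c''|e|^2$. In particular, $\|u-u'\|<1/n$ for $u$ near $u^*$. Applying (4) at $u'$ gives
$$R_{\varphi_y}(u,u')=R_{\varphi_{y'}}(u,u')+(y'-y)\cdot e\ge\frac1n\|u-u'\|^p+\frac n2|e|^2.$$
By Lemma 3.1(iii), both $\|u-u'\|^p$ and $\|u'-u^*\|^p$ are bounded by a constant times $\mathcal D_1^{\varphi_y}(u)$. This proves (6), and hence (7). □

## 4. Applications to global error bounds

**Theorem 4.1.** *Let $\varphi\notin\mathcal N$. Suppose that $S(\varphi)$ is nonempty and consists of Gårding solutions. Then $S(\varphi)$ is finite. For every $\kappa>0$, there is $K>0$ such that*
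$$\operatorname{dist}(u,S(\varphi))\le\big(K\mathcal D^\varphi_\kappa(u)\big)^{1/p}\qquad\text{for all }u\in C.\tag{9}$$
*Moreover, for all $\rho>0$ and $u\in V$,*
$$\operatorname{dist}(u,S(\varphi))^p\le\big(K^{1/(p-1)}+\rho^{-1/(p-1)}\big)^{p-1}\mathcal M^\varphi_{\kappa,\rho}(u).\tag{10}$$

*Proof.* By A(coer.) and (5) with a small $t$, there are $c,r>0$ such that
$$\mathcal D_\kappa^\varphi(u)\ge c\|u-u_0\|^p\quad\text{whenever }\|u-u_0\|\ge r.\tag{11}$$
Thus $S(\varphi)$ is bounded, and it is compact by Lemma 3.2. Its points are isolated by (6), so it is finite.

If (9) fails, there are $u_n\in C$ with $\operatorname{dist}(u_n,S(\varphi))^p>n\mathcal D^\varphi_\kappa(u_n)$. By (11), this sequence is bounded, and so $\mathcal D^\varphi_\kappa(u_n)\to0$. By Lemma 3.2, a subsequence converges to a solution, which contradicts (6).

Finally, $\operatorname{dist}(u,S(\varphi))\le(K\mathcal D^\varphi_\kappa(z))^{1/p}+\|u-z\|$ for every $z\in C$. Hölder's inequality gives (10). □

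**Remark 4.1.** (i) The hypotheses of [21] imply A(G). They also give $R_\varphi(u,u^*)\ge m\|u-u^*\|^p$ on $C$, which is inequality (9) of [21]. Hence A(coer.) holds, and we may take $\psi_l=0$, so that $\mathcal N=\emptyset$. Lemma 3.1(iii), which needs no separability, gives
$$1/K=m\theta(m,\kappa)\ge m-\kappa/p.$$
We thus recover [21, Theorems 4.1 and 4.2], with constants at least as good and without the restriction $\kappa<pm$.

(ii) Let $p=2$, let (1) and (2) hold with arbitrary constants, and let $(\psi_l)$ have dense span. By compactness, for large $n$ and all $d\in V$,
$$m_G\|\Phi d\|^2+\sum_i a_im_{H_i}\|\Psi_id\|^2\le\frac{m_F}2\|d\|^2+n|L_nd|^2.$$
Since $R_\varphi(u,u^*)\ge R_\varphi(u,u^*)+R_\varphi(u^*,u)$, every solution is a Gårding solution.

(iii) The exceptional set is necessary. Take $p=2$, $C=[-1,1]$, $F(u)=u$, $G=0$ and a single superpotential with $H'(u)=ue^{-1/u^2}-u$. Then $S(0)=\{0\}$ and $\mathcal D^0_\kappa(u)\le2e^{-1/u^2}$.

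We now turn to degenerate operators, for which (4) does not follow from compactness. Let $\Omega\subset\mathbb R^N$ be a bounded domain with $C^2$ boundary, and let $V=W_0^{1,p}(\Omega)$ with $\|v\|=\|\nabla v\|_{L^p}$. We assume the following.

**A(W):** $W\in C^2(\mathbb R^N)$, $\nabla W(0)=0$ and $c_0|y|^{p-2}I\le D^2W(y)\le c_1|y|^{p-2}I$, where $c_0,c_1>0$.

**A(j):** $j:\mathbb R\to\mathbb R$ is Lipschitz with constant $B$, and
$$j(s)=j_1(s)-\frac\lambda2s^2-j_2(s),$$
where $\lambda\ge0$, $j_1$ is convex, and $j_2$ is convex and Lipschitz.

The choice $W(y)=|y|^p/p$ gives the $p$-Laplacian. The case $j_2=0$ is that of a weakly convex superpotential, with an arbitrary constant $\lambda$. The function $j_2$ allows downward jumps of $j'$. We denote the finite measure $j_2''$ by $\mu$ and its support by $\Sigma$. Put $H(v)=\int_\Omega j(v)\,dx$ for $v\in L^2(\Omega)$.

**Problem 4.1.** *Given $f\in C^1(\overline\Omega)$, find $u\in V$ such that*
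$$\int_\Omega\nabla W(\nabla u)\cdot\nabla v\,dx+H^0(u;v)\ge\int_\Omega fv\,dx\qquad\text{for all }v\in V.$$

By Taylor's formula, with constants depending only on $p,c_0,c_1$,
$$W(y+\eta)-W(y)-\nabla W(y)\cdot\eta\asymp|y|^{p-2}|\eta|^2+|\eta|^p.\tag{12}$$
Thus Problem 4.1 satisfies the assumptions of Section 2, with $C=V$, $G=0$ and $\Psi$ the embedding into $L^2(\Omega)$. A solution is obtained by minimizing $\int_\Omega(W(\nabla v)+j(v)-fv)\,dx$.

Elements of $\partial H(u)$ are selections of $\partial j(u(\cdot))$ [4, Theorem 2.7.5]. Hence each solution satisfies
$$-\operatorname{div}\sigma+\zeta=f,\qquad\sigma=\nabla W(\nabla u),\qquad\zeta\in\partial j(u)\ \text{a.e.}\tag{13}$$
Since $f-\zeta$ is bounded, the usual truncation argument shows that $u$ is bounded. By Lieberman's theorem [14], bounded solutions of such Dirichlet problems with bounded right-hand side belong to $C^1(\overline\Omega)$.

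Choose $\psi_l\in C^1(\overline\Omega)$ with dense span in $L^2(\Omega)$.

**Lemma 4.1.** *Assume A(W) and A(j), and let $u$ solve Problem 4.1. Suppose that every $x\in Z:=\{x\in\overline\Omega:\nabla u(x)=0\}$ satisfies $u(x)\notin\Sigma$ and at least one of the following conditions:*

(a) *$f(x)\notin\partial j(u(x))$;*

(b) *$x\in\Omega$ and $\nabla f(x)\ne0$.*

*Then $u$ is a Gårding solution.*

*Proof.* The function $j_2$ is differentiable outside a countable subset of $\Sigma$, and the level sets $\{u=s\}$ with $s\in\Sigma$ are null. Therefore
$$\xi:=\zeta+\lambda u+j_2'(u)\in\partial j_1(u)\ \text{a.e.},\qquad-\operatorname{div}\sigma+\xi=h:=f+\lambda u+j_2'(u).\tag{14}$$
For $d\in V$, define
$$\mathcal E(d)=\int_\Omega\big(W(\nabla u+\nabla d)-W(\nabla u)-\sigma\cdot\nabla d\big)+\int_\Omega\big(j_1(u+d)-j_1(u)-\xi d\big).$$
Both integrands are nonnegative. With $\omega=|\nabla u|^{p-2}$, estimate (12) gives
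$$\mathcal E(d)\ge c\Big(\int_\Omega\omega|\nabla d|^2+\|d\|^p\Big).\tag{15}$$

*Step 1: a lower bound for $R_f$.* For some $\zeta'\in\partial H(u+d)$, we have
$$R_f(u+d,u)=\langle F(u+d)-F(u),d\rangle+\int_\Omega(\zeta'-\zeta)d.$$
The convexity of $W$ and $j_1$ and Fubini's theorem give
$$R_f(u+d,u)\ge\mathcal E(d)-\lambda\|d\|_{L^2}^2-\int_\Sigma\int_{\{|u-s|\le|d|\}}|d|\,dx\,d\mu(s).$$
We estimate the inner integral uniformly in $s\in\Sigma$. Extend $u$ to a $C^1$ function on $\mathbb R^N$, and extend $d$ by zero. Cover the compact set $\overline\Omega\cap u^{-1}(\Sigma)$ by finitely many open cubes, on each of which the derivative of $u$ along one edge direction is at least some $c>0$.

In $\overline\Omega$ outside these cubes, $\operatorname{dist}(u,\Sigma)$ has a positive lower bound. That region therefore contributes at most a constant times $\|d\|_{L^2}^2$. On almost every segment $\ell$ crossing a cube in the chosen direction,
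$$\int_{\ell\cap\{|u-s|\le|d|\}}|d|\le\frac2c\sup_\ell|d|^2\le c'\int_\ell\big(d^2+|d||\nabla d|\big).$$
Since $\omega$ has a positive lower bound on the cubes, Young's inequality and (15) yield $\Lambda>0$ such that
$$R_f(u+d,u)\ge\tfrac12\mathcal E(d)-\Lambda\|d\|_{L^2}^2\qquad\text{for all }d\in V.\tag{16}$$

*Step 2: a defect measure.* Suppose that (4) fails for every $n$. By (15) and (16), for large $n$ there are $d_n$ with $\|d_n\|<1/n$ and
$$\tfrac14\mathcal E(d_n)+n|L_nd_n|^2<\Lambda\tau_n^2,\qquad\tau_n:=\|d_n\|_{L^2}.\tag{17}$$
Put $z_n=d_n/\tau_n$. Then $z_n\rightharpoonup0$ in $L^2(\Omega)$, and $\int\omega|\nabla z_n|^2$ is bounded. Along a subsequence, $z_n^2\,dx$ converges weakly to a probability measure $\nu$ on $\overline\Omega$. We reach a contradiction by showing that $\nu=0$.

Let $\chi$ be a smooth cutoff whose support misses $Z$. Then $\chi z_n$ is bounded in $H_0^1(\Omega)$, so it tends to zero in $L^2(\Omega)$. Hence
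$$\operatorname{supp}\nu\subset Z.\tag{18}$$
If $p=2$, the same argument applies with $\chi=1$ and finishes the proof. Assume from now on that $p>2$.

For every $\varepsilon>0$, the compact embedding $V\subset L^p(\Omega)$ gives $\|d\|_{L^p}^p\le\varepsilon\|d\|^p+c_\varepsilon\|d\|_{L^2}^p$. Since $\|d_n\|^p=O(\tau_n^2)$ and $\tau_n\to0$, it follows that
$$\int_\Omega|d_n|^p=o(\tau_n^2),\qquad\int_{\{|d_n|>t\}}d_n^2=o(\tau_n^2)\quad\text{for each fixed }t>0.\tag{19}$$

*Step 3: points satisfying (a).* By upper semicontinuity of $\partial j$, near such a point $f-\zeta$ has one sign and $|f-\zeta|\ge c>0$. Let $\chi\ge0$ be a smooth cutoff supported there. Since $\sigma$ and $f-\zeta$ are bounded, we may test (13) with $\chi z_n^2\in W_0^{1,1}(\Omega)$. This gives
$$c\int\chi z_n^2\le\int|\sigma||\nabla\chi|z_n^2+c'\Big(\int|\nabla u|^pz_n^2\Big)^{1/2}\Big(\int\omega|\nabla z_n|^2\Big)^{1/2}.$$
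The right-hand side tends to zero by (18). Thus $\nu$ vanishes near the point.

*Step 4: points satisfying (b).* Let $x_0\in Z$ be such a point. Since $u(x_0)\notin\Sigma$, the function $j_2'(u)$ is constant near $x_0$. Hence $h$ is $C^1$ there, and $\nabla h(x_0)=\nabla f(x_0)\ne0$.

Fix a unit vector $e$, a constant $c_2>0$ and an open ball $O\subset\Omega$ centred at $x_0$ on which $\partial_eh\ge c_2$. Let $O'$ be a smaller concentric closed ball. Given $\delta>0$, put $O_\delta=O\cap\{|\nabla u|<\delta\}$. Choose $\chi\in C_c^\infty(O_\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $Z\cap O'$. Then choose an open set $U\supset\operatorname{supp}\chi$ and $T>0$ such that $U+te\subset O_\delta$ for $|t|\le T$.

We claim that every $v\in V$ vanishing outside $\operatorname{supp}\chi$ satisfies
$$\mathcal E(v)\ge\frac{c_2}{6\delta}\int_{\{|v|\le3\delta T\}}v^2.\tag{20}$$

First let $v\ge0$. On $U$, define
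$$u_t(x)=u(x+te)+2\delta t,\qquad I(g)=\int_U\big(W(\nabla g)+j_1(g)-hg\big).$$
Then $\delta\le\partial_tu_t\le3\delta$, and (14) gives $\mathcal E(v)=I(u+v)-I(u)$.

Let $0\le t\le T$, and let $\eta\in V$ be nonnegative and vanish outside $\operatorname{supp}\chi$. Since $u_t\ge u(\cdot+te)$, convexity gives $j_1(u_t+\eta)-j_1(u_t)\ge\xi(\cdot+te)\eta$. Using also the convexity of $W$ and the translated equation (14), we obtain
$$I(u_t+\eta)-I(u_t)\ge\int_U\big(h(x+te)-h(x)\big)\eta\,dx\ge c_2t\int_U\eta.\tag{21}$$

Put $g=u+v$, $g_t=\min(g,u_t)$ and $M(t)=\int_U(g-u_t)_+$, so that $g_0=u$. The functional $I$ satisfies
$$I(\min(a,b))+I(\max(a,b))=I(a)+I(b).$$
Apply this identity to the pair $(g_s,u_t)$, with $s>t$, and to the pair $(g,u_T)$. By (21),
$$I(g_s)-I(g_t)\ge c_2t\big(M(t)-M(s)\big),\qquad I(g)-I(g_T)\ge c_2TM(T).$$
Summation over a partition $0=t_0<\dots<t_r=T$ gives
$$\mathcal E(v)\ge c_2\sum_{i=1}^r(t_i-t_{i-1})M(t_i).$$
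Refining the partition, we find
$$\mathcal E(v)\ge c_2\int_0^TM(t)\,dt\ge c_2\int_U\int_0^T(v-3\delta t)_+\,dt\,dx,$$
which implies (20).

For $v\le0$, replace $u,h,\xi,e$ by their negatives and $W,j_1$ by $W(-\,\cdot),j_1(-\,\cdot)$. The general case follows from $\mathcal E(v)=\mathcal E(\max(v,0))+\mathcal E(\min(v,0))$.

We now take $v=\chi d_n$. The second integrand of $\mathcal E$ does not increase when $d_n$ is replaced by $\chi d_n$. Hence (12) gives a constant $c_3$, independent of $\delta$, such that
$$\mathcal E(\chi d_n)\le c_3\mathcal E(d_n)+c_3\int_\Omega\big(\omega|\nabla\chi|^2d_n^2+|\nabla\chi|^p|d_n|^p\big).$$
The last integral is $o(\tau_n^2)$ by (18) and (19), because $\omega$ is continuous and vanishes on $Z$. Combining (17)–(20), we get
$$\nu(O')\le\int\chi^2\,d\nu\le\frac{24c_3\Lambda}{c_2}\,\delta.$$
As $\delta$ is arbitrary, $\nu(O')=0$.

Thus $\nu$ vanishes near every point of $\overline\Omega$, which is the desired contradiction. □

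Define the set of admissible loads by
$$\mathcal U=\big\{f\in C^1(\overline\Omega):\ \nabla f\ne0\text{ on }\{|f|\le B\},\quad f(\partial\Omega)\cap\partial j(0)=\emptyset\big\}.$$

**Theorem 4.2.** *Let $p\ge2$ and $N\ge1$, and assume A(W) and A(j).*

(i) *Let $j_2=0$, with $\lambda$ arbitrary. The set $\mathcal U$ is open in $C^1(\overline\Omega)$. For almost every $f\in\mathcal U$, Problem 4.1 has finitely many solutions, and (9) and (10) hold for all $\kappa,\rho>0$. These loads are dense in $L^q(\Omega)$ for every $1\le q<\infty$, and in $V^*$.*

(ii) *For general $j_2$, the finiteness and the two bounds hold for almost every $f\in\mathcal U$ for which no solution has a critical value in $\Sigma$, critical points being taken in $\overline\Omega$.*

*Proof.* Let $f\in\mathcal U$, let $u$ be a solution, and let $x\in Z$. If $x\in\partial\Omega$, then $u(x)=0$, so condition (a) of Lemma 4.1 holds. If $x\in\Omega$ and (a) fails, then $|f(x)|\le B$, so (b) holds. In case (i), $\Sigma$ is empty. Thus, in both cases, every solution is a Gårding solution. Theorem 3.1 with $Y=C^1(\overline\Omega)$ and Theorem 4.1 give the finiteness and the bounds.

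The set $\mathcal U$ is open because $\overline\Omega$ is compact. Since Haar null sets have empty interior, it remains to show that $\mathcal U$ is dense in $L^q(\Omega)$.

Let $f_0\in C(\overline\Omega)$ and $A>B+\|f_0\|_\infty$. Choose finitely many small disjoint closed balls in $\Omega$ which cover all but a set of small measure. Put $f=A$ outside them. In each ball, choose a smooth radial profile which

- equals $-A$ near the centre and $A$ near the sphere;
- is nondecreasing, with positive derivative wherever its value lies in $(-A,A)$;
- is close to the value of $f_0$ at the centre, except on a small fraction of the ball.

Then $f\in\mathcal U$, and $\|f-f_0\|_{L^q}$ can be made arbitrarily small. Finally, $L^2(\Omega)$ is dense in $V^*$. □

**Remark 4.2.** (i) The exponent $1/p$ in (9) is optimal for every load covered by Theorem 4.2(i). Let $u^*$ be a solution, and take $d$ with $\|d\|=t$ supported in a small ball. Choose a selection $\zeta'$ of $\partial j(u^*+d)$ which equals $\zeta$ outside that ball. Since $j$ is weakly convex, $\zeta'\in\partial H(u^*+d)$. As the ball shrinks,
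$$\mathcal D^f_\kappa(u^*+d)\le c\|F(u^*+d)+\zeta'-f\|_{V^*}^{p/(p-1)}\le c't^p+o(1).$$
On the other hand, $\operatorname{dist}(u^*+d,S(f))=t$ for small $t$.

(ii) The closest antecedents of Lemma 4.1 known to us are the weighted embeddings of Takáč [19] and of Damascelli and Sciunzi [5], which concern equations with a positive right-hand side. Step 3 adapts the test function used in [19]. Step 4 treats points where the right-hand side may vanish or be discontinuous. It draws on the sliding method [2] and on the principle that an ordered family of translates implies local minimality [1].

Our last result shows that the Gårding condition cannot be deleted from Theorem 4.1, even for a quadratic superpotential.

**Proposition 4.1.** *Let $p>2$, and let $\Psi$ be a compact operator from a separable Hilbert space $V$ into a Hil8bert space, which is not Hilbert–Schmidt. Take $C=V$, $G=0$, $k=a_1=1$ and $H=-\frac12\|\cdot\|^2$. There is an operator $F$ such that the assumptions of Section 2 hold and Problem 2.1 is solvable for every $\varphi$ in the open unit ball, but (9) fails for almost every such $\varphi$.*

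*Proof.* Identify $V^*$ with $V$. For $i\ge1$, put $\alpha_i=2^{-i}$ and $\ell_i=\alpha_i^{1/(p-2)}$. Let $V_i$ be the spectral subspace of $\Psi^*\Psi$ for $[\alpha_i,2\alpha_i)$, let $N_i=\dim V_i$, and let $V_0$ be the orthogonal complement of their sum. By assumption, $\sum N_i\alpha_i=\infty$.

Each $V_i$ contains a lattice $\mathcal L_i$ with minimal distance at least $\ell_i$ and covering radius at most $2\ell_i$. This is Rogers' argument [17]. Start from any $\ell_i$-separated lattice $\mathcal L$, and adjoin a point of $\frac12\mathcal L$ whenever its distance from $\mathcal L$ is at least $\ell_i$. The covolume halves each time, so the process stops. The final covering radius $r$ satisfies $r\le\ell_i+r/2$.

Let $\Pi_i(y)$ be the convex hull of the lattice points nearest to $y$. It is the subdifferential of $y\mapsto\max_{x\in\mathcal L_i}(\langle x,y\rangle-\|x\|^2/2)$. Hence $T_i=(I+\Pi_i)^{-1}$ is firmly nonexpansive, and $\|T_iv-v/2\|\le\ell_i$.

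Put $T_0=I/2$, $T=\bigoplus T_i$ and $r_0=2+2(\sum\ell_i^2)^{1/2}$. With $P$ the projection onto the ball of radius $r_0$, define
$$Qv=\|v-Pv\|^{p-2}(v-Pv),\qquad F=T+Q+\Psi^*\Psi.$$

To check A(F), write $d=u-v$ and $r=\|d\|$, and estimate the contributions to $\langle F(u)-F(v),d\rangle$.

- If $i=0$ or $\|d_i\|\ge8\ell_i$, then $T_i$ contributes at least $\|d_i\|^2/16$.
- If $\ell_i\ge\varepsilon r$, then $\Psi^*\Psi$ contributes at least $(\varepsilon r)^{p-2}\|d_i\|^2$.
- The remaining blocks carry at most $r^2/2$ of $\|d\|^2$ when $\varepsilon=\varepsilon(p)$ is small, because $\ell_i$ decreases geometrically.
- The operator $Q$ contributes at least $2^{2-p}(r-2r_0)_+^p$, because $Qv$ is normal to the ball at $Pv$.

These estimates prove A(F). The term $Q$ also gives A(coer.).

Problem 2.1 reads $(T+Q)u=\varphi$, and
$$\mathcal D^\varphi_\kappa(u)=c\|(T+Q)u-\varphi\|^{p/(p-1)}.$$
If $\|\varphi\|<1$, this equation is equivalent to $Tu=\varphi$, since either one forces $\|u\|\le r_0$. Its solutions have component $2\varphi_0$ in $V_0$ and components $u_i\in\varphi_i+\Pi_i(\varphi_i)$.

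Choose $\delta_i\in(0,1]$ with $\delta_i\to0$ and $\sum N_it_i=\infty$, where $t_i=\delta_i\alpha_i$. Let $\eta_i$ be independent and uniform on the Voronoi cell $\mathcal V_i$ of the origin. The series $\eta=\sum\eta_i$ converges. Fix any $\bar\varphi\in V$ and put $\varphi=\bar\varphi+\eta$.

Modulo $\mathcal L_i$, the component $\varphi_i$ is uniform on $\mathcal V_i$. It lies outside $(1-t_i)\mathcal V_i$ with probability $1-(1-t_i)^{N_i}$. By the Borel–Cantelli lemma, almost surely this happens infinitely often. Almost surely, each $\varphi_i$ also has a unique nearest lattice point.

Suppose that these events occur and that $\|\varphi\|<1$. The solution $u^*$ is then unique. For infinitely many $i$, a change of $\varphi_i$ by at most $2t_i\ell_i=2\delta_i\ell_i^{p-1}$ reaches the boundary of its cell. Choose a different nearest lattice point there. For large $i$, this produces $u^{(i)}$ with
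$$\|u^{(i)}-u^*\|\ge\ell_i/2,\qquad\mathcal D^\varphi_\kappa(u^{(i)})\le c'\delta_i^{p/(p-1)}\ell_i^p.$$
Hence (9) fails. The events above define a Borel set of loads, and $\bar\varphi$ was arbitrary, so the assertion follows. □

## 5. Conclusions

For coercive problems and almost every load, the smallness and relaxed monotonicity conditions of [21] can be replaced by a Gårding inequality at the solutions (Theorem 4.1). For Dirichlet problems of $p$-Laplacian type with an autonomous, Lipschitz, weakly convex superpotential, this inequality holds at all solutions whenever $f\in\mathcal U$. The global error bound therefore holds, with the optimal exponent $1/p$, for a dense set of loads in every dimension (Theorem 4.2).

The constant $K$ depends on the load and is not explicit in general. For $p>2$, we have not determined whether Theorem 4.2 extends to almost every load outside $\mathcal U$. We also do not know whether the transversality condition in part (ii) is generic.
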